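# The Exact Orders of Convergence of a Power Penalty Method for Bounded $P_0$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The power penalty method of Wang and Yang, with penalty parameter $\lambda$ and power $k$, has error $O(\lambda^{-k})$ on strongly monotone Lipschitz bounded complementarity problems. We determine how far this rate extends for linear problems and $k\ge1$. For every $P_0$-matrix the penalty solution is unique and converges to a solution of the problem, and the order $k$ persists if the matrix is sufficient. Over all $P_0$-matrices, however, the orders that occur are exactly the numbers in $\mathbb Z[k,1/k]\cap(0,k]$. If $\rho_n(k)$ is the worst order in $n$ variables, then $\rho_n(k)^{1/n}$ tends to $1/p$ when $k=p/q$ in lowest terms, and to $0$ when $k$ is transcendental. For integers $k\ge2$ and limits that are strictly complementary at the upper bound, the worst order is $k^{-n+\Theta(\sqrt n)}$. Errors are measured from the limit of the penalty solutions, and orders below $k$ occur only when that limit is a non-isolated solution.

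**Keywords.** Bounded linear complementarity problems, Power penalty methods, Convergence rates, Lower bounds, $P_0$-matrices, Sufficient matrices.

**AMS subject classifications.** 90C33, 65K10, 49M30.

## 1 Introduction

Complementarity problems with two-sided bounds describe obstacle problems, equilibria with capacity limits and optimality conditions for box-constrained programs [3, 6]. Such a problem may be degenerate, with a singular matrix and more than one solution. The standard class that allows for this consists of the $P_0$-matrices, whose principal minors are all nonnegative.

A power penalty method replaces the problem by an equation containing a penalty parameter $\lambda$ and a power $k$. Its attraction is that the rate of convergence in $\lambda$ improves as $k$ grows. Methods of this kind have been analysed for positive definite linear problems [17], $\xi$-monotone mappings [8], uniform $\xi$-$P$-functions [15] and strongly monotone problems on a box [9]. For bounded problems, Wang and Yang [18] proved the rate $O(\lambda^{-k})$ when the mapping is Lipschitz continuous and strongly monotone. For an affine mapping, each of these hypotheses forces all principal minors to be positive.

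The method of [18] has a special feature: it penalizes the multiplier of the lower bound $b$. This adds the term $\lambda^{-k}(x-b)^k$ to the mapping, and the penalty equation is then uniquely solvable for every $P_0$-matrix. It is therefore natural to ask whether the order $k$ survives on this class. In this paper we show that it does for sufficient matrices, which include the positive semidefinite ones. On the whole class it does so only for $k=1$. We find all the orders that occur, and we show that the worst order $\rho_n(k)$ in $n$ variables satisfies

$$
\lim_{n\to\infty}\rho_n(k)^{1/n}=\begin{cases}1/p,&k=p/q\ge1\text{ in lowest terms},\\ 0,&k>1\text{ transcendental}.\end{cases}
$$

For integers $k\ge2$ we also find the size of the second term in the exponent, assuming strict complementarity at the upper bound. Already in five variables there is a fixed problem of order $1/k$, on which raising the power slows the method down. As in [18], the error is $\|z_\lambda-z^*\|_2$, where $z^*$ is the limit of the penalty solutions $z_\lambda$. The distance from $z_\lambda$ to the solution *set* remains $O(\lambda^{-k})$, so the slow convergence is a drift along that set.

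The closest earlier work beyond positive principal minors concerns other trajectories. Facchinei and Kanzow [5] studied Tikhonov regularization of $P_0$-problems, and Sznajder and Gowda [14] used real algebraic geometry to study its limit. Our proofs of boundedness and convergence follow their ideas. Central paths of sufficient linear problems are analytic in the square root of the parameter [12]. For semidefinite programs, the exponents of central paths are studied in [1, 10], and bounding such exponents by a degree is an idea found in [1]. Repeated roots are a familiar source of small exponents, as in [13]. We know of no earlier determination of the orders of a power penalty method on $P_0$-problems.

Section 2 states the problem. Section 3 proves convergence and the restrictions on the order. Section 4 constructs problems that show these restrictions to be sharp, and Section 5 gives two explicit examples.

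## 2 The bounded linear complementarity problem

Let $f(x)=Mx+c$ with $M\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$, and let $b<0$ be a vector in $\mathbb R^n$. For $z=(x,y)\in\mathbb R^{2n}$ put

$$
w(z)=\begin{pmatrix}f(x)+y\\ b-x\end{pmatrix}=Wz+w(0),\qquad W=\begin{pmatrix}M&I\\-I&0\end{pmatrix}.
$$

The bounded problem of [18] is as follows.

**Problem 2.1** *Find $z\in\mathbb R^{2n}$ such that $w(z)\le0$, $z\le0$ and $z^\top w(z)=0$.*

Thus $b\le x\le0$, and $y$ is the multiplier of the lower bound. We make one assumption on the data throughout.

**A.** $M$ is a $P_0$-matrix. Equivalently [3, Theorem 3.4.2], every $\xi\ne0$ has an index $i$ with $\xi_i\neq0$ and $\xi_i(M\xi)_i\ge0$.

The matrix $M$ is *sufficient* if and only if there is $\kappa\ge0$ such that

$$
\sum_{i=1}^n\psi\big(\xi_i(M\xi)_i\big)\ge0\quad\text{for all }\xi\in\mathbb R^n,\qquad \psi(t)=t+4\kappa\max\{t,0\}.\tag{2.1}
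$$

This characterization is due to Väliaho [16]. The case $\kappa=0$ is positive semidefiniteness, without symmetry.

**Lemma 2.1** *Let $\xi\in\mathbb R^{2n}$ and $\eta=-W\xi$. If $\xi_j\eta_j>0$ whenever $\eta_j\ne0$, then $\xi=0$. In particular, $W$ is nonsingular.*

PROOF. Write $\xi=(\xi',\xi'')$, so that $\eta=(-M\xi'-\xi'',\,\xi')$. If $\xi'\neq0$, choose $i$ with $\xi_i'\ne0$ and $\xi'_i(M\xi')_i\ge0$. The hypothesis at $n+i$ gives $\xi_i'\xi_i''>0$. Hence $\xi_i\eta_i<0$, a contradiction. So $\xi'=0$. The hypothesis now gives $\eta_i=0$ for $i\le n$, that is, $\xi''=0$. □

## 3 The penalty formulation and its convergence analysis

Fix $k\ge1$. Powers and positive parts $[\,\cdot\,]_+$ of vectors are taken componentwise. The penalty problem of [18] is the following.

**Problem 3.1** *Given $\lambda>1$, find $z_\lambda=(x_\lambda,y_\lambda)$ such that*

$$
w(z_\lambda)+\lambda[z_\lambda]_+^{1/k}=0.\tag{3.1}
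$$

We often omit the subscript $\lambda$ from components. Put $\varepsilon=\lambda^{-k}$ and $\omega=-w(z_\lambda)=(\mu,v)$, so that $v=x_\lambda-b$. Then (3.1) is equivalent to

$$
\omega\ge0,\qquad [z_\lambda]_+=\varepsilon\,\omega^k.\tag{3.2}
$$

**Theorem 3.1** *Problem 3.1 has a unique solution, which is bounded uniformly in $\lambda>1$.*

PROOF. The difference of two solutions satisfies the hypothesis of Lemma 2.1, because $t\mapsto[t]_+^{1/k}$ is nondecreasing. This proves uniqueness.

Let $X$ be the set of $x\ge b$ such that $f_i(x)+x_i^{1/k}\le0$ whenever $x_i>0$. We claim that $X$ is bounded. Otherwise it contains a sequence whose components in a nonempty set $I$ tend to $+\infty$, while the others stay bounded. Since $M_{II}$ is a $P_0$-matrix, along a subsequence some fixed $i\in I$ has $(M_{II}x_I)_i\ge0$. Then $f_i(x)$ is bounded below and $x_i^{1/k}\to\infty$, which is impossible.

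Choose $\beta>0$ larger than all components of all points of $X$. The variational inequality for the continuous mapping

$$
F(x)=f(x)+\varepsilon(x-b)^k+\lambda[x]_+^{1/k}
$$

on the box $\prod_i[b_i,\beta]$ has a solution $x$. It satisfies $F_i(x)\le0$ when $x_i>b_i$, so $x\in X$ and no component equals $\beta$. Consequently $F(x)\ge0$, with equality in the components where $x_i>b_i$.

Set $y=-f(x)-\lambda[x]_+^{1/k}$. Then $y_i=\varepsilon(x_i-b_i)^k$ if $x_i>b_i$, and $y_i=-f_i(x)\le0$ otherwise. Hence $(x,y)$ solves (3.1) and is bounded uniformly in $\lambda$. □

By a *series* we mean a function that, for small $\varepsilon>0$, is an absolutely convergent sum $\sum c_\alpha\varepsilon^\alpha$ whose exponents form a well-ordered subset of $[0,\infty)$. Only terms with $c_\alpha\ne0$ are counted. The coefficients are unique. Series may be added and multiplied, and a positive series may be raised to the power $k$ by the binomial theorem. A nonzero series $h$ is asymptotic to its leading term, whose exponent we denote by $\operatorname{val}h$.

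We use a theorem of van den Dries and Speissegger [4, Theorem B]: every bounded function on $(0,1)$ that is definable in their structure $\mathbb R_{\mathrm{an}^*}$ is a series. This covers every bounded function defined by a first-order formula in real constants, $+$, $\times$, $<$ and $t\mapsto t^k$. For rational $k$, Puiseux's theorem suffices.

If $f(b)\ge0$, then $z_\lambda=(b,-f(b))$ solves Problem 2.1 for every $\lambda$. We exclude this trivial case from now on.

**Lemma 3.1** *The components of $z_\lambda$ are series in $\varepsilon$, and $z_\lambda$ converges to a solution $z^*=(x^*,y^*)$ of Problem 2.1 as $\lambda\to\infty$. The least positive exponent $\nu$ occurring in $z_\lambda$ satisfies $\nu\le1$, and for some $C>0$,*

$$
\|z_\lambda-z^*\|_2\sim C\lambda^{-\rho},\qquad \rho=k\nu.\tag{3.3}
$$

PROOF. By Theorem 3.1, $z_\lambda$ is a bounded function of $\varepsilon$ defined by (3.2). Its components are therefore series, and it has a limit. By (3.2), $[z_\lambda]_+\to0$ and $z_\lambda^\top\omega=\varepsilon\sum_j\omega_j^{k+1}\to0$. So the limit solves Problem 2.1.

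If $x^*=b$, complementarity gives $f(b)=-y^*\ge0$, which was excluded. Thus $x_i^*>b_i$ for some $i$, and $y_i\sim\varepsilon(x_i^*-b_i)^k$. So the exponent $1$ occurs, and (3.3) follows by taking leading terms. □

We call $\rho$ the *order* of the problem. Let $\rho_n(k)$ be the infimum of the orders of all problems in $n$ variables that satisfy Assumption A.

Each $\omega_j$ is either zero for all small $\varepsilon$ or positive for all small $\varepsilon$. Let $J$ be the set of indices of the second kind, and put $a_j=\operatorname{val}\omega_j$ for $j\in J$. Then

$$
z_j=\varepsilon\omega_j^k\quad(j\in J),\qquad \omega_j=0,\ \ z_j\le0\quad(j\notin J).\tag{3.4}
$$

**Remark 3.1** Consider the polyhedron given by $z_j=0$, $w_j(z)\le0$ for $j\in J$, and $z_j\le0$, $w_j(z)=0$ for $j\notin J$. It contains $z^*$ and consists of solutions. Since $z_\lambda$ violates its constraints by $O(\varepsilon)$, Hoffman's bound [7] places $z_\lambda$ within $O(\lambda^{-k})$ of it. In particular, $\rho=k$ if $z^*$ is an isolated solution.

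The next theorem extends the affine case of [18, Corollary 3.1] to problems that may have many solutions.

**Theorem 3.2** *If $M$ is sufficient, then $\rho=k$.*

PROOF. For $\xi=(\xi',\xi'')$ we have $\xi_i(W\xi)_i+\xi_{n+i}(W\xi)_{n+i}=\xi'_i(M\xi')_i$. Since $\psi$ is subadditive, $W$ also satisfies (2.1).

Suppose that $\nu<1$. Let $\xi\ne0$ be the coefficient of $\varepsilon^\nu$ in $z_\lambda$. The corresponding coefficient in $\omega$ is $\eta=-W\xi\ne0$. By (3.4), $\xi_j=0$ for $j\in J$ and $\eta_j=0$ for $j\notin J$.

Let $\zeta$ be the sum of the terms of $z_\lambda$ with exponents greater than $1$, and let $\omega^*=-w(z^*)$. Again by (3.4),

$$
\zeta_j=\varepsilon\big(\omega_j^k-(\omega_j^*)^k\big)\quad(j\in J),\qquad (W\zeta)_j=0\quad(j\notin J).
$$

If $\eta_j\ne0$, then $\omega_j-\omega_j^*\sim\eta_j\varepsilon^\nu$. Hence we can fix a small $\varepsilon$ such that $\zeta_j\eta_j>0$ whenever $\eta_j\neq0$.

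The product $(\zeta+t\xi)_j\,(W(\zeta+t\xi))_j$ is zero for $j\notin J$, and it equals $\zeta_j(W\zeta)_j-t\zeta_j\eta_j$ for $j\in J$. As $t\to+\infty$, at least one of these products tends to $-\infty$, and those that do not are constant. This contradicts (2.1) for $W$. □

For general $P_0$-matrices, the key fact is that the leading exponents $a_j$ control all the others.

**Lemma 3.2** *Let $\Gamma$ be an additive subgroup of $\mathbb R$ containing $\mathbb Z$. Suppose that, for each $j\in J$, the numbers $a_j$ and $ka_j$ are both in $\Gamma$ or both outside it. Then all exponents of $z_\lambda$ lie in $\Gamma$.*

PROOF. Let $\Pi$ be the linear operator that deletes the terms with exponents in $\Gamma$. It annihilates constants and commutes with multiplication by $\varepsilon$. Put $\xi=\Pi z_\lambda$ and $\eta=\Pi\omega=-W\xi$. By Lemma 2.1, it suffices to show that $\xi_j\eta_j>0$ for small $\varepsilon$ whenever the series $\eta_j$ is nonzero. In that case $j\in J$ and $\xi_j=\varepsilon\,\Pi(\omega_j^k)$.

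If $a_j,ka_j\notin\Gamma$, then $\Pi$ preserves the leading terms of $\omega_j$ and $\omega_j^k$. So $\xi_j$ and $\eta_j$ are both positive.

If $a_j,ka_j\in\Gamma$, write $\omega_j=h+\eta_j$. The series $h$ has its exponents in $\Gamma$ and has the same leading term as $\omega_j$. The binomial theorem gives $\Pi(h^k)=0$, and

$$
\omega_j^k-h^k\sim kh^{k-1}\eta_j .
$$

The leading exponent here is $(k-1)a_j+\operatorname{val}\eta_j$, which is not in $\Gamma$. So $\Pi$ preserves this term, and $\xi_j$ has the sign of $\eta_j$. □

Let $R_k=\mathbb Z[k,1/k]$ be the ring of integer combinations of the powers $k^j$, $j\in\mathbb Z$.

**Theorem 3.3** *The order $\rho$ belongs to $R_k\cap(0,k]$. If $k=p/q$ in lowest terms, then $\rho\ge kp^{-n}$.*

PROOF. Start with $\Gamma=\mathbb Z$. As long as there is $j\in J$ such that exactly one of $a_j$, $ka_j$ lies in $\Gamma$, adjoin the other to $\Gamma$, and call $j$ *used*.

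An index is used at most once, and only if $a_j>0$. If $i\le n$ and $i\in J$, then $x_i>0$, so $v_i>|b_i|$ and $a_{n+i}=0$. Hence at most one of $i$, $n+i$ is used, and the process stops after $m\le n$ steps.

Every step keeps $\Gamma$ inside $R_k$, and Lemma 3.2 applies to the final group. Thus $\nu\in R_k$ and $\rho=k\nu\in R_k$.

If $k=p/q$, each step replaces $\Gamma$ by a subgroup of $p^{-1}\Gamma$ or of $q^{-1}\Gamma$. Since $q\le p$, the final group is $e^{-1}\mathbb Z$ for an integer $e\le p^m$. Therefore $\rho\ge k/e\geq kp^{-n}$. □

We say that $z^*$ is *strictly complementary at the upper bound* if $f_i(x^*)<0$ whenever $x_i^*=0$. This holds in particular if $x^*<0$. Under this condition the last bound can be improved. Define

$$
Ta=1+ka,
$$

so that $\operatorname{val}(\varepsilon h^k)=T(\operatorname{val}h)$ for a positive series $h$.

**Theorem 3.4** *Let $k\ge2$ be an integer, and let $z^*$ be strictly complementary at the upper bound. Then*

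$$
\rho\ge n^{-1/4}\,k^{-n+\sqrt{n/2}}.
$$

PROOF. Take $m$ and $e$ from the preceding proof, and write $e=k^{n-s}$. Then $s\ge n-m$ and $\rho\ge k^{1-n+s}$. We shall prove that

$$
n\le s\,(2s+1+\log_k2n).\tag{3.5}
$$

Completing the square then gives $s\ge\sqrt{n/2}-(1+\log_k2n)/4$, which implies the theorem. If $m=0$, then $s=n$ and (3.5) is clear. So let $m\ge1$.

If $i\le n$ and $i\in J$, strict complementarity gives $a_i=a_{n+i}=0$. There are thus at most $n-m$ such indices, and

$$
N:=|J|\le\min\{n+s,\,2n\}.
$$

Moreover, every used index has the form $n+i$ with $v_i\to0$. For such an index $\mu_i=0$, and so $\varepsilon v_i^k=-f_i(x_\lambda)$.

*Step 1: an affine function with a large leading exponent.* Since $k$ is an integer, each step adjoins a number $a_j$. Let $A$ be the set of these $m$ distinct positive numbers. Let $\mathcal V$ be the real span of $1$ and the components of $x_\lambda$. Its nonzero elements have at most $n+1$ different leading exponents, and these include $\{0\}\cup A\cup TA$. Hence $|TA\setminus A|\le n-m\le s$.

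Split $A$ into maximal runs $a,Ta,\dots,T^{\ell-1}a$. Each run gives its own element $T^\ell a$ of $TA\setminus A$, so there are at most $s$ runs. If $\ell$ is the greatest length of a run, then $m\le s\ell$, and some nonzero $g\in\mathcal V$ has

$$
\operatorname{val}g=T^\ell a>k^{\ell-1}.\tag{3.6}
$$

*Step 2: a degree bound.* Set $\omega_j=0$ outside $J$. Since $W$ is nonsingular, $z$ and $g$ are affine functions of $\omega_J$. Consider the system

$$
\varepsilon\omega_j^k=z_j(\omega_J)\quad(j\in J),\qquad g(\omega_J)=\delta\tag{3.7}
$$

in the complex unknowns $(\varepsilon,\omega_J)$. It has $N$ equations of bidegree at most $(1,k)$ and one of bidegree $(0,1)$. By the multihomogeneous Bézout bound [11], it has at most $Nk^{N-1}$ isolated solutions.

The penalty solution is a convergent power series in $\tau=\varepsilon^{1/e}$. It satisfies the first $N$ equations for all small complex $\tau$. Their Jacobian with respect to $\omega_J$ is nonsingular for small $\tau>0$. Indeed, a null vector $\eta$, extended by zero, gives $\xi=-W^{-1}\eta$ with $\xi_j=k\varepsilon\omega_j^{k-1}\eta_j$ on $J$, and Lemma 2.1 applies. By analyticity, the Jacobian is nonsingular for all small complex $\tau\ne0$.

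For small $\delta\neq0$, the equation $g=\delta$ has $e\operatorname{val}g$ distinct roots $\tau$ near $0$. By the implicit function theorem, each root gives an isolated solution of (3.7).

These solutions are distinct. Two roots with the same $\varepsilon$ differ by a factor $\theta\neq1$ with $\theta^e=1$. As $1$ and $A$ generate $e^{-1}\mathbb Z$, the substitution $\tau\mapsto\theta\tau$ changes the leading term of some $\omega_j$. It therefore changes the value of $\omega_j$ for all small $\tau\ne0$.

Thus $e\operatorname{val}g\le Nk^{N-1}\le2nk^{n+s-1}$. With (3.6), this gives $\ell<2s+\log_k2n$. Finally $n\le m+s\le s\ell+s$, which proves (3.5). □

## 4 Sharpness of the convergence rates

In this section $k>1$. A *chain* of length $n$ is a sequence of positive bounded functions $v_1,\dots,v_n$ of small $\varepsilon>0$, each satisfying

$$
v_i+\varepsilon v_i^k=r_i\qquad\text{or}\qquad\varepsilon v_i^k=r_i,\tag{4.1}
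$$

where $r_i$ is an affine function of $v_1,\dots,v_{i-1}$ with constant coefficients.

Every chain comes from an instance of Problem 3.1. Choose $b$ so that $x=v+b\le-1$ for small $\varepsilon$. Put $y=\varepsilon v^k$, and put $f_i=v_i-r_i$ or $f_i=-r_i$ in the two cases of (4.1). Then (3.1) holds. The matrix $M$ is triangular with diagonal entries $0$ and $1$, so it is a $P_0$-matrix. The problem is not trivial because $v>0$, and $x^*<0$. Its exponent $\nu$ is the least positive exponent in $v_1,\dots,v_n$.

The span of $1,v_1,\dots,v_n$ also contains each $\varepsilon v_i^k$. We say that the chain *supplies* $a>0$ if this span contains a function $r\sim\varepsilon^a$. In that case

$$
\rho\le ka.\tag{4.2}
$$

Chains can be concatenated, and this preserves what they supply. We call a chain *regular* if every $v_i$ is a constant plus $O(\varepsilon)$.

Let $V(t)=V(t,\varepsilon)$ be the analytic solution of $V+\varepsilon V^k=1+t$ near $(t,\varepsilon)=(0,0)$, with $V(0,0)=1$. The chain consisting of $V(0)$ alone is regular and supplies $1$, because $1-V(0)\sim\varepsilon$. Appending copies of $V(0)$ lengthens any chain.

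**Lemma 4.1** *A chain that supplies $a$ and $a'$ can be extended to supply*

1. *$Ta$, using one new variable;*
2. *$T^{-1}a=(a-1)/k$, if $a>1$, using one new variable;*
3. *$a+a'+1$, using four new variables;*
4. *$a-1$, if $a>1$, using two new variables.*

*Each operation preserves regularity if its input and output exponents are at least $1$.*

PROOF. Take $r\sim\varepsilon^a$ and $r'\sim\varepsilon^{a'}$ in the span.

For (1), append the positive solution of $v+\varepsilon v^k=r$. Then $v\sim r$ and $\varepsilon v^k\sim\varepsilon^{Ta}$.

For (2), append $v=(r/\varepsilon)^{1/k}$.

For (3), append $V(r+r')$, $V(r)$, $V(r')$ and $V(0)$. Put $\phi=V^k$. Then $\phi(t)=(1+t)^k$ at $\varepsilon=0$, and the new span contains

$$
\varepsilon\big[\phi(r+r')-\phi(r)-\phi(r')+\phi(0)\big]=\varepsilon\int_0^r\!\!\int_0^{r'}\phi''(t+t')\,dt'\,dt\sim k(k-1)\,\varepsilon^{a+a'+1}.
$$

For (4), append $V(0)$, and then the solution of $\varepsilon v^k=\varepsilon V(0)^k+r$. It satisfies $v-V(0)\sim\varepsilon^{a-1}/k$.

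The assertion about regularity follows from these formulas. □

Our first main result is the converse of the first part of Theorem 3.3.

**Theorem 4.1** *For every $k\geq 1$, the set of orders of all problems satisfying Assumption A is exactly $\mathbb Z[k,1/k]\cap(0,k]$. Each order is attained with a triangular matrix.*

PROOF. For $k=1$, Theorem 3.3 shows that every problem has order $1$. Let $k>1$, and let $E$ be the set of numbers $a\ge1$ supplied by regular chains. It contains $1$.

By operations (3) and (4), $E$ is closed under addition, and $a-1\in E$ whenever $a\in E$ and $a\ge2$. Thus $G=E+\mathbb Z$ is closed under addition and $E=G\cap[1,\infty)$. By operations (1) and (2), $a\in E$ implies $ka\in E$, and it also implies $a/k\in E$ if $a\ge k$.

Let $j\ge1$. Then $k^j\in E$, and hence $2k^j\pm1\in E$. Dividing $j$ times by $k$ gives $2\pm k^{-j}\in E$, so $\pm k^{-j}\in G$. For an integer $L\ge2k^j$, it follows that $Lk^{-j}-1\in E$. Multiplying $j$ times by $k$ gives $L-k^j\in E$, so $-k^j\in G$. Therefore $R_k\subseteq G$, and

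$$
R_k\cap[1,\infty)\subseteq E.\tag{4.3}
$$

Now let $a\in R_k\cap(0,1]$. Take a regular chain supplying $1+a$ and apply operation (4). The resulting chain supplies $a$, and all its variables are constants plus $O(\varepsilon^a)$. Its order is therefore exactly $ka$. Since $kR_k=R_k$, the result follows from Theorem 3.3. □

We next count variables. The idea is to produce one large exponent and reuse it, so that almost all the variables can be spent on extracting roots.

**Theorem 4.2** *For every real $k>1$ and every $n$, there is a problem in $n$ variables with a triangular $P_0$-matrix and $x^*<0$ whose order satisfies*

$$
\rho\le k^{-n+6\sqrt n+8}.
$$

PROOF. Let $\ell=\lceil2\sqrt n\rceil$. If $n<\ell+2$, the bound exceeds $k$ and any chain will do.

Otherwise, start with $V(0)$, which supplies $1=T0$. Apply operation (1) $\ell-1$ times, and then operation (4). This supplies $T^\ell0-1>0$ with $\ell+2$ variables.

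Whenever $a$ is supplied as well, operation (3) gives

$$
a+T^\ell0=T^\ell(k^{-\ell}a).
$$

Then $\ell$ applications of operation (2) give $k^{-\ell}a$. This block uses $\ell+4$ variables.

Starting from $a=1$, apply $d=\lfloor(n-\ell-2)/(\ell+4)\rfloor$ blocks, and lengthen the chain to $n$. By (4.2), $\rho\le k^{1-d\ell}$. Since $4d\le2\sqrt n$,

$$
d\ell=d(\ell+4)-4d\ge n-2\ell-5-2\sqrt n\ge n-6\sqrt n-7.\qquad\square
$$

Combining this with Theorems 3.3 and 3.4 gives the following.

**Corollary 4.1** *Let $k\ge2$ be an integer. Then $k^{1-n}\le\rho_n(k)\le k^{-n+6\sqrt n+8}$. Among problems whose limit is strictly complementary at the upper bound, the worst order is $k^{-n+\Theta(\sqrt n)}$ as $n\to\infty$.*

For rational non-integer $k$ and for transcendental $k$, the order can be much smaller. To show this we reuse a whole table of exponents, as in Brauer's method for addition chains [2].

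**Lemma 4.2** *Let $\ell\ge1$ be an integer and $S\subset R_k$ a finite set. There is a constant $C=C(k,\ell,S)$ with the following property. If $a_0=1$ and $a_1,\dots,a_d\in(0,1]$ satisfy $a_j-k^{-\ell}a_{j-1}\in S$ for $1\le j\le d$, then*

$$
\rho_n(k)\le ka_d\qquad\text{for all }n\ge C+d(\ell+6).
$$

PROOF. Only elements $t>-1$ of $S$ can occur. For each of them, $T^\ell(1+t)-1$ is a positive element of $R_k$. By (4.3) and operation (4), a single chain supplies all these numbers and $1$. Let $C$ be its length.

Suppose that $a_{j-1}$ is supplied, and let $t=a_j-k^{-\ell}a_{j-1}$. Operation (3) supplies

$$
a_{j-1}+T^\ell(1+t)=T^\ell(1+a_j).
$$

Applying operation (2) $\ell$ times, and then operation (4), supplies $a_j$. This uses $\ell+6$ variables. The conclusion follows by induction and (4.2). □

We can now prove the second main result.

**Theorem 4.3** *If $k=p/q\ge1$ in lowest terms, then $\rho_n(k)^{1/n}\to1/p$ as $n\to\infty$. If $k>1$ is transcendental, then $\rho_n(k)^{1/n}\to0$.*

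PROOF. For $k=1$ we have $\rho_n(1)=1$.

Let $k=p/q>1$. Theorem 3.3 gives $\liminf\rho_n(k)^{1/n}\ge1/p$. As $p$ and $q$ are coprime, $1/p$ is an integer combination of $1$ and $q/p$, so $1/p\in R_k$.

Fix $\ell$, and put $P=p^\ell$ and $Q=q^\ell$. Given $d$, set $N_d=1$. For $j=d,\dots,1$, choose $N_{j-1}\in\{1,\dots,P^{j-1}\}$ such that

$$
QN_{j-1}\equiv N_j\pmod{P^{j-1}}.
$$

The numbers $a_j=N_j/P^j$ lie in $(0,1]$, with $a_0=1$ and $a_d=p^{-\ell d}$. Moreover,

$$
a_j-k^{-\ell}a_{j-1}=\frac{N_j-QN_{j-1}}{P^j}\in P^{-1}\mathbb Z\cap(-1,1).
$$

This finite subset of $R_k$ does not depend on $d$. Lemma 4.2 gives $\limsup\rho_n(k)^{1/n}\le p^{-\ell/(\ell+6)}$, and we let $\ell\to\infty$.

Now let $k$ be transcendental. Put $\gamma=1/k$ and fix an integer $H\ge2$. Since $R_k$ is dense in $\mathbb R$, we can choose $\theta,\delta\in R_k$ with $1/3<\theta<2/3$ and $0<H\delta/(1-\gamma)\le1/3$.

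For $d\ge2$, the $H^d$ numbers $\delta\sum_{i=0}^{d-1}c_i\gamma^i$ with $c_i\in\{0,\dots,H-1\}$ are distinct and lie in $[0,1/3)$. Subtracting the two closest gives integers $c_i$ with $|c_i|<H$ such that

$$
0<\sigma:=\delta\sum_{i=0}^{d-1}c_i\gamma^i\le H^{-d}.
$$

Put $\sigma_0=0$ and $\sigma_j=\gamma\sigma_{j-1}+\delta c_{d-j}$. Then $|\sigma_j|<1/3$ and $\sigma_d=\sigma$. Define $a_0=1$, $a_j=\theta+\sigma_j$ for $0<j<d$, and $a_d=\sigma$. These numbers lie in $(0,1]$.

Each difference $a_j-\gamma a_{j-1}$ equals $\delta c_{d-j}$ plus one of $\theta-\gamma$, $(1-\gamma)\theta$ and $-\gamma\theta$. It therefore belongs to a finite subset of $R_k$ independent of $d$. Lemma 4.2 with $\ell=1$ gives $\limsup\rho_n(k)^{1/n}\le H^{-1/7}$, and $H$ is arbitrary. □

## 5 Two test problems

The loss of order is already visible in small problems with integer data. In both tests $b=(-2,\dots,-2)^\top$ and $v=x-b$. For small $\varepsilon$, the penalty solution satisfies $x<0$ and $f+\varepsilon v^k=0$. The rates below are derived from these equations.

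**Test 1.** Let $k\ge1$ and $n=2m+1$ with $m\geq1$. Take

$$
f_1=v_1-1,\qquad f_2=v_2-v_1,\qquad f_3=2v_1-v_2-1,
$$

$$
f_{2j}=v_{2j}-v_{2j-1}-1,\qquad f_{2j+1}=v_{2j}-v_{2j-1}-v_1\qquad(2\le j\le m).
$$

The first two equations give $v_1=V(0)$ and $v_1-v_2\sim\varepsilon$. The third gives $v_3^k=v_1^k-v_2^k\sim k\varepsilon$. For $j\ge2$, we have $v_{2j}=V(v_{2j-1})$ and

$$
v_{2j+1}^k=v_{2j}^k-v_1^k\sim kv_{2j-1}.
$$

The order is thus $k^{1-m}$, although the data do not depend on $k$.

For $n=3$ the order is $1$ for every $k$, and for $n=5$ it is $1/k$. In the latter case, doubling $\lambda$ asymptotically divides the error by $2^{1/k}$. For $k=1,2,3,4$ these ratios are about $2$, $1.41$, $1.26$ and $1.19$, compared with the ratios $2$, $4$, $8$ and $16$ reported for the strongly monotone tests in [18].

**Test 2.** Let $n=5$ and $1<k<2$. Keep $f_1$ and $f_2$, and take

$$
f_3=2v_1-v_2+v_3-2,\qquad f_4=v_1-v_2+v_3-1,\qquad f_5=-v_4.
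$$

Here $v_3=V(r)$ with $r=1-2v_1+v_2\sim k\varepsilon^2$. Hence $v_4^k=v_3^k-v_1^k\sim k^2\varepsilon^2$ and $v_5^k=v_4/\varepsilon$. The order is $(2-k)/k$, which tends to $0$ as $k\uparrow2$. On the other hand, $\rho_5(2)\ge1/16$ by Theorem 3.3. So the worst order is discontinuous in $k$, even in a fixed dimension.

Two questions remain open. For irrational algebraic $k>1$, Theorem 4.2 gives $\limsup\rho_n(k)^{1/n}\le1/k$, but we have no matching lower bound. We also do not know whether strict complementarity can be dropped from Theorem 3.4.
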